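\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}

\title{Trading Local Samples for Clients:\\ The Exact Resolution of the Integrated Transportation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Integrated Transportation Distance (ITD) measures distributional change in a federated system by averaging Wasserstein distances over clients. With $n$ observations per client in dimension $d$, its empirical version cannot measure changes smaller than $n^{-1/d}$, however many clients participate. This paper determines what the best estimator can do. Let $d\ge3$, let the transport order be $p>1$, and let the local densities on the cube be bounded above and below, with no smoothness and no similarity between clients. We prove that $K$ clients can estimate the ITD with vanishing relative error if and only if it is of larger order than
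\[
K^{-1/p}+\big(n\kappa^{d-1}\big)^{-1/d},\qquad \kappa=\min\{n,\,1+\log K\}.
\]
With enough clients this limit is $1/n$ in every dimension, so the curse of dimensionality disappears from the local sample size. Each client sends one number. The same rate governs tests of whether the ITD exceeds a threshold. The main ingredient is an approximation theorem: to any fixed relative accuracy, $W_p^p$ is a polynomial of degree $n$ in each of the two measures, up to an additive error $O(n^{-p})$.
\end{abstract}

\section{Introduction}

Suppose that $n$ independent observations are drawn from each of two probability measures $\mu$ and $\nu$ on $[0,1]^d$, $d\ge3$. A two-sample test decides whether $\mu=\nu$. A monitoring system usually needs more, namely the size of the change, which is naturally measured by the Wasserstein distance $W_p(\mu,\nu)$. An estimate of a distance is informative only if its error is a small fraction of that distance. We use the word \emph{resolution} for the smallest distance at which this is possible. The empirical Wasserstein distance has resolution no better than $n^{-1/d}$. Indeed, for bounded densities, a typical observation is that far from the whole of the other sample, even when $\mu=\nu$.

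\subsection{Measuring change across distributed devices}

Chen and Lin \cite{CL} consider $K$ devices, each with its own pair of distributions $(P^k,Q^k)$. They propose to declare a significant shift when the Integrated Transportation Distance $\Wc$ exceeds a threshold. They prove a $\sqrt K$ central limit theorem when the local distances are known, and consistency of a permutation test when the local sample sizes grow. Their experiments suggest that many clients together reveal shifts that none can see alone. They also raise the question of how large a shift must be before a deployed model should be updated.

Any rule of this kind requires measuring $\Wc$ from small local samples. The clients may be unrelated, so their data cannot be pooled. Averaging their empirical distances removes variance but leaves the bias $n^{-1/d}$ intact. To what extent can more clients make up for less data on each device?

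We answer this for all $K$ and $n$. For densities bounded above and below, the optimal resolution is of exact order
\begin{equation}\label{eq:rate}
\rho_{K,n}=K^{-1/p}+\big(n\kappa^{d-1}\big)^{-1/d},\qquad \kappa=\min\{n,\,1+\log K\}.
\end{equation}
The first term is the cost of sampling the clients. The second says that $K$ clients multiply the effective local sample size by $(\log K)^{d-1}$, until it reaches $n^d$. To measure a change of size $t$, the empirical ITD needs at least order $t^{-d}$ observations per device. With enough clients, order $t^{-1}$ observations are necessary and sufficient in every dimension. Formula \eqref{eq:rate} also shows that a polynomial saving in $n$ requires $\log K$ to be polynomial in $1/t$.

\subsection{Relevant work}

The ITD was introduced by Lin and Ruszczy\'nski \cite{LR}. For a single pair of unrestricted measures and $d>2p$, the rate $n^{-1/d}$ for estimating $W_p$ is minimax up to logarithms \cite{FG,NWR}. Kato and Wang \cite{KW} determine how the rate improves when the distance is bounded below, and their results place the single-pair resolution at $n^{-1/d}$, again up to logarithms. Faster rates are available under smoothness \cite{NWB,Chizat}, and recentered estimators are studied in \cite{PS}. Recent minimax results for federated or private two-sample testing \cite{dlC,LKP} concern the null hypothesis of no change.

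For densities bounded above and below, $W_2^2$ is comparable to a squared negative Sobolev norm \cite{Loeper,Peyre}, which is a quadratic functional. The comparison loses a constant factor that does not tend to one for rough densities. Both of our bounds concern what is needed to remove this factor.

The closest statistical results treat $K$ coins with unrelated biases, each tossed $n$ times \cite{TKV,VKVK}. The distribution of the biases can be learned at the rate $\max\{1/n,(n\log K)^{-1/2}\}$. Similar two-level designs have recently been studied for barycenters and quantile functions \cite{PSWG,Bary}. We borrow polynomial approximation and moment matching from the theory of nonsmooth functionals \cite{LNS,CaiLow}. That theory treats integrals or sums of scalar functions, whereas a multivariate transport cost is the value of a global optimization problem. To handle it we use a truncation estimate of the kind known in real interpolation \cite{JRW}, and a gradient method whose number of steps is independent of the spatial scale, an idea that also underlies \cite{JLLO}. To our knowledge, the resolution of the ITD has not been determined before, and no dimension-free polynomial approximation of $W_p^p$ to arbitrary relative accuracy was known.

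\section{The Optimal Transport Distance}

For probability measures $\mu,\nu$ on $[0,1]^d$, let
\[
W_p(\mu,\nu)=\Big(\inf_\pi\int|x-y|^p\,\pi(dx,dy)\Big)^{1/p},
\]
where $\pi$ ranges over their couplings. Throughout, $d\ge3$, $1<p<\infty$ and $M>1$ are fixed, and $n\ge2$. We write $q=p/(p-1)$.

\begin{assumption}\label{as}
Every local distribution has a density on $[0,1]^d$ with values in $[1/M,M]$.
\end{assumption}

We use two classical facts under this assumption. First, an optimal plan is given by an almost everywhere invertible map $T$. A Kantorovich potential on the source side is Lipschitz and satisfies $|\nabla\phi(x)|=p|x-T(x)|^{p-1}$ almost everywhere \cite{GM}. Second, by \cite[Thm 1.1]{GTS}, for each $A>0$ there is $C=C(A,d,M)$ such that the empirical measure $\mu_n$ satisfies
\begin{equation}\label{eq:pilot}
\Pb\big(W_\infty(\mu_n,\mu)>C(\log n/n)^{1/d}\big)\le Cn^{-A}.
\end{equation}

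Our first theorem provides a statistic whose bias can be made far smaller than $n^{-p/d}$, at the price of a large spread. Put $r=1+1/d$, and write $\|S\|_{(r)}=(\Eb|S|^r)^{1/r}$.

\begin{theorem}\label{thm:local}
For every $\eta>0$ there is $C=C(\eta,d,p,M)$ with the following property. For every $n$ and every $\kappa\in[1,n]$ there is a randomized statistic $S$, computed from $n$ observations of each of $\mu$ and $\nu$, such that under Assumption~\ref{as}
\begin{align}
\big|\Eb S-W_p^p(\mu,\nu)\big|&\le\eta\,W_p^p(\mu,\nu)+C\big(n\kappa^{d-1}\big)^{-p/d},\label{eq:bias}\\
\|S\|_{(r)}&\le C(\log n)^C e^{\kappa/(10d+10)}\big(W_p^p(\mu,\nu)+n^{-p/d}\big).\label{eq:moment}
\end{align}
\end{theorem}

The expectation $\Eb S$ is a polynomial of degree at most $n$ in each measure. Taking $\kappa=n$ gives the approximation theorem stated in the abstract. All proofs are in the appendices.

\section{The Integrated Transportation Distance Between Kernels}

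A \emph{population} consists of a probability measure $\lambda$ on a Polish space $\mathcal X$ of clients and two kernels $P,Q$ from $\mathcal X$ to $[0,1]^d$ whose values satisfy Assumption~\ref{as}. No continuity of the kernels is required.

\begin{definition}[\cite{LR}]
The ITD of a population is
\[
\Wc=\Wc_p^\lambda(P,Q)=\Big(\int_{\mathcal X}W_p^p\big(P(\cdot|x),Q(\cdot|x)\big)\,\lambda(dx)\Big)^{1/p}.
\]
\end{definition}

Clients $x_1,\dots,x_K$ are drawn independently from $\lambda$. Client $k$ holds $n$ observations from $P^k=P(\cdot|x_k)$ and $n$ from $Q^k=Q(\cdot|x_k)$, all conditionally independent. The \emph{data} are these samples, grouped by client. The next theorem limits every procedure, including one that sends all raw data to the server.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $d,p,M$, such that for all $K,n$ there are two populations whose data laws are within total variation $1/10$ and whose ITDs satisfy
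\begin{equation}\label{eq:lower}
\Wc_-+c\rho_{K,n}\le\Wc_+\le C\rho_{K,n}.
\end{equation}
For every $n$ there are also two populations that satisfy \eqref{eq:lower} with $1/n$ in place of $\rho_{K,n}$ and have exactly the same data law for every $K$.
\end{theorem}

\section{Estimation and testing for distributed learning}

\subsection{Motivation}

The server averages over clients, so a local statistic may be very noisy provided that its mean is right. Theorem~\ref{thm:local} exploits this in three steps.

First, we sort the transport by the length of the displacement. Up to a small relative error, $W_p^p$ is an average of separate concave maximization problems, one for each window of lengths $[a,\Lambda a]$. After rescaling, the data of each problem are bounded.

Second, a gradient method solves each problem in a number of steps that does not depend on $a$. Every step consists of singular integrals and bounded pointwise maps. The iterates therefore have exponential tails, which lets us replace the pointwise maps by polynomials of bounded degree.

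Third, the remaining nonlinearity is the cutoff that selects the window. It acts on a $d$-dimensional linear functional of the two densities, and we estimate it by Fourier inversion. This is the only place where a high degree is needed, and it is the source of the rate \eqref{eq:rate}.

\subsection{The procedure}\label{s:proc}

Fix $\eta\in(0,1/2]$, and let $b_n=C(\log n/n)^{1/d}$ with $C$ sufficiently large.
\begin{enumerate}
\item The server announces $K$, which determines $\kappa=\min\{n,1+\log K\}$.
\item Client $k$ splits each of its samples into halves. From the first halves it computes the empirical Wasserstein distance $\widetilde W_k$.
\item If $K\le n^{1/(2d)}$ or $\widetilde W_k>b_n/\eta$, the client sets $Y_k=\widetilde W_k^p$.
\item Otherwise $Y_k$ is the statistic of Theorem~\ref{thm:local}, computed from the second halves, with $\kappa$ capped at their size.
\item The client sends $Y_k$, and the server returns $\widehat\Wc=\big(K^{-1}\sum_kY_k\big)_+^{1/p}$.
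\end{enumerate}

\textbf{Communication.} There is one round, in which each client sends one real number. The clients need no shared randomness, and raw observations stay on the devices.

\subsection{Theoretical properties}

The procedure attains the limit in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is $C=C(\eta,d,p,M)$ such that, for all $K,n$ and all populations, the procedure of Section~\ref{s:proc}, run with a sufficiently small multiple of $\eta$, satisfies
\[
\Eb\big|\widehat\Wc-\Wc\big|\le\eta\,\Wc+C\rho_{K,n}.
\]
\end{theorem}

The two bounds together characterize when the ITD can be measured, and when it can be compared with a threshold.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Consider any sequence of triples $(K,n,t)$ with $0<t\to0$. There are estimators with $\widehat\Wc/\Wc\to1$ in probability, uniformly over populations with $\Wc\ge t$, if and only if $t/\rho_{K,n}\to\infty$.
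\item[(b)] Consider testing $H_0:\Wc\le t$ against $H_1:\Wc\ge(1+\eta)t$, with $\eta,\alpha\in(0,1)$. If $t\ge C(\eta,\alpha,d,p,M)\rho_{K,n}$, some test has both error probabilities at most $\alpha$. There is $c=c(d,p,M)>0$ such that, if $\eta\le c$ and $0<t\le c\rho_{K,n}$, the two worst-case error probabilities of every test add up to at least $9/10$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

We have determined, up to constants, the exchange rate between clients and local observations in measuring the ITD. The result includes the order $p=2$ used in \cite{CL}, and it shows that the barrier $n^{-1/d}$ is not intrinsic when there are many clients.

Several limitations remain. The constants depend on $\eta$ through a weighted polynomial approximation and are not explicit, so the estimator is a theoretical construction and we report no experiments. We prove nothing for $\eta=0$, for $p=1$, or without the density bounds. Sending a single number is also not a formal privacy guarantee.

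\appendix

\section{Sorting the transport by displacement}\label{app:A}

In this appendix $C$ depends only on $d,p,M$, and $C_\delta$ may also depend on $\delta$.

\subsection{Preliminaries}

Extend densities, potentials and transport maps to $\Rb^d$ by reflection in the faces of the cube. Integrals and norms are taken over $\Tb=\Rb^d/2\mathbb Z^d$ with normalized Lebesgue measure. The map that folds $\Rb^d$ onto the cube is $1$-Lipschitz, so reflection preserves transport costs and dual feasibility. Giving random signs to the coordinates of an observation produces an observation from the extended density.

Fix $\eps\in(0,1)$, and let $\varphi_\eps$ be a standard radial mollifier supported in the ball of radius $\eps$. Let $f$ and $g$ be the mollified densities of $\mu$ and $\nu$. They satisfy Assumption~\ref{as}, and $W:=W_p(f,g)$ is within $2\eps$ of $W_p(\mu,\nu)$. Define
\[
V=\nabla(-\Delta)^{-1}(f-g),\qquad\text{so that}\qquad\langle\nabla\phi,V\rangle=\int\phi\,(f-g).
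\]
The usual bounds on the periodic Green function give
\begin{equation}\label{eq:psi}
V(x)=\Eb_{X\sim\mu}\psi(x-X)-\Eb_{Y\sim\nu}\psi(x-Y),\qquad|\psi(x)|\le C|x|^{1-d},
\end{equation}
for a smooth periodic kernel $\psi$, where $X,Y$ carry random signs. In particular $\|V\|_\infty\le C_0$ for a constant $C_0\ge1$.

Let $\Rc$ be the orthogonal projection $\nabla\Delta^{-1}\operatorname{div}$ onto gradient fields, followed by convolution with $\varphi_\eps$. It is self-adjoint, and its kernel has $L^1$ norm at most $C\log(2/\eps)$. By Calder\'on--Zygmund theory, both the projection and $\Rc$ have norm at most $C\max\{s,s/(s-1)\}$ on $L^s$. The Hardy--Littlewood maximal operator $\Mc$ is bounded on $L^s$ for $s>1$. See \cite{Stein} for these facts.

If $B'\subset B(x,R)$ is a ball of radius $R'$, integration along segments gives, for smooth $\phi$,
\begin{equation}\label{eq:poincare}
\Big|\frac1{|B'|}\int_{B'}\phi-\phi(x)\Big|\le R\,(R/R')^d\,\Mc\nabla\phi(x).
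\end{equation}
Hence $|\phi(x)-\phi(y)|\le C|x-y|\big(\Mc\nabla\phi(x)+\Mc\nabla\phi(y)\big)$.

Let $T(y)=y+\xi(y)$ be the optimal map from $g$ to $f$, so that $\int g|\xi|^p=W^p$. For a measurable set $E$, let $J_E$ be the gradient field defined by
\[
\langle\nabla\phi,J_E\rangle=\int_Eg\,(\phi\circ T-\phi).
\]
Then $J_\Tb=V$. The last pointwise inequality, the bounds $f,g\le M$ and duality give
\begin{equation}\label{eq:J}
\|J_E\|_s\le C(s)\|\xi\one_E\|_s\quad(1<s<\infty).
\end{equation}
Since $g\ge1/M$, it follows that $\|V\|_p\le C\|\xi\|_p\le CW$.

We use the following truncation estimate three times; compare \cite{JRW}.

\begin{lemma}\label{lem:window}
Let $1<s_0<s<s_1<\infty$ and let $F_1,F_2\in L^s$ be nonnegative. Suppose that functions $e_t$, $t>0$, satisfy
\[
\|e_t\|_{s_0}\le C\sum_i\|F_i\one_{F_i>t}\|_{s_0},\qquad
\|e_t\|_{s_1}\le C\sum_i\|F_i\one_{F_i\le t}\|_{s_1}.
\]
Then $\int_0^\infty\|e_t\|_s^s\,dt/t\le C'\sum_i\|F_i\|_s^s$, where $C'$ depends only on $C,s_0,s,s_1$.
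\end{lemma}

\begin{proof}
Use $|e_t|^s\le t^{s-s_0}|e_t|^{s_0}+t^{s-s_1}|e_t|^{s_1}$, insert the hypotheses, and integrate in $t$ first. Both $F^{s_0}\int_0^Ft^{s-s_0-1}dt$ and $F^{s_1}\int_F^\infty t^{s-s_1-1}dt$ are constant multiples of $F^s$.
\end{proof}

\subsection{The problem for one window}

Fix $\delta\in(0,1/4)$ and $\Lambda\ge2$, and put $\tau=\delta\Lambda^{-2p}$. Let $\beta$ be smooth, with values in $[0,1]$, equal to $1$ on $[1,\Lambda]$ and supported in $[1/2,2\Lambda]$. Put
\[
\chi(x)=\beta(|x|)\,x,\qquad v_a=\chi(V/a)\quad(a>0).
\]
Let $Z$ be a finite $\delta$-net of $\{1\le|z|\le\Lambda\}$ contained in that set. For $z\in Z$, with $\zeta$ uniform on $B(z,\delta|z|)$, define on vector fields
\[
A_zu(y)=\Eb\int_0^1\zeta\cdot u(y+ta\zeta)\,dt,\qquad Au=(A_zu)_{z\in Z}.
\]
Each $A_z$ is a convolution with a measure of total mass at most $2|z|$. Moreover,
\begin{equation}\label{eq:A}
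A_z\nabla\phi(y)=\frac{\Eb\,\phi(y+a\zeta)-\phi(y)}a,\qquad|A_zu|\le C_\delta|z|\,\Mc u.
\end{equation}
For $x\in\Rb^Z$ and $w\in\Rb^d$, define
\begin{align*}
h(x)&=\max\Big\{\sum_z\pi_z(x_z-|z|^p)-\tau|\pi|^2:\ \pi\ge0,\ \sum_z\pi_z\le1\Big\},\\
N(w)&=\delta|w|^q+\tau|w|^2\ \text{ if }|w|\le\Lambda^{p-1},\qquad N(w)=+\infty\ \text{ otherwise}.
\end{align*}
The function $h$ is convex, vanishes near $0$, and has a bounded Lipschitz gradient. It satisfies $h\ge0$ and
\[
\max_z(x_z-|z|^p)-\tau\le h(x)\le\max_z(x_z-|z|^p)_+.
\]
The problem for the window $[a,\Lambda a]$ is
\begin{equation}\label{eq:Phi}
\Phi_a(v)=\max_{w\in L^2}\Big\{\langle\Rc w,v\rangle-\int g\,h(A\Rc w)-\int N(w)\Big\}.
\end{equation}
For a function $F$ of $a$, write $\Av F=(\log\Lambda)^{-1}\int_0^\infty F(a)\,da/a$.

\begin{lemma}\label{lem:decomp}
For every $\eta>0$ one can choose $\delta$ and $\Lambda$, depending only on $\eta,d,p,M$, so that
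\[
\big|\Av a^p\Phi_a(v_a)-W^p\big|\le\eta W^p+C_\delta\eps^p.
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:J}, Lemma~\ref{lem:window} applies with $s=p$, $F_1=|\xi|$ and $F_2=|V|$ to
\[
J_{\{|\xi|>t\}}-V\one_{|V|>t}=V\one_{|V|\le t}-J_{\{|\xi|\le t\}}.
\]
Put $E_a=\{a<|\xi|\le\Lambda a\}$, $\xi_a=\xi\one_{E_a}/a$ and $D_a=v_a-J_{E_a}/a$. Subtract the displayed fields at $t=a$ and $t=\Lambda a$. The smooth and sharp cutoffs of $V$ differ only where $|V|/a\in[1/2,1]\cup[\Lambda,2\Lambda]$. We obtain
\begin{equation}\label{eq:Da}
\Av a^p\|D_a\|_p^p\le CW^p/\log\Lambda.
\end{equation}

Take any $w$ and write $u=\Rc w=\nabla\phi$. For $y\in E_a$, choose $z\in Z$ with $|z-\xi_a(y)|\le\delta$. Then $B(y+az,\delta a|z|)\subset B(T(y),2\delta a|z|)$. By \eqref{eq:poincare} and \eqref{eq:A},
\[
\frac{\phi(T(y))-\phi(y)}a\le h(Au(y))+(1+C\delta)|\xi_a(y)|^p+C\delta|\xi_a(y)|\,\Mc u(T(y)).
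\]
Integrate against $g$ over $E_a$, using $h\ge0$, H\"older's inequality and $f\le M$. The objective in \eqref{eq:Phi} at $v=v_a$ is at most
\[
(1+C\delta)\int g|\xi_a|^p+C\big(\delta\|\xi_a\|_p+\|D_a\|_p\big)\|w\|_q-\delta\|w\|_q^q.
\]
Maximizing over $\|w\|_q$ gives $\Phi_a(v_a)\le(1+C\delta)\int g|\xi_a|^p+C_\delta\|D_a\|_p^p$. Since $\Av a^p\int g|\xi_a|^p=W^p$, \eqref{eq:Da} yields
\begin{equation}\label{eq:up}
\Av a^p\Phi_a(v_a)\le(1+C\delta+C_\delta/\log\Lambda)W^p.
\end{equation}

\emph{Lower bound.} Let $\phi_0$ be a Kantorovich potential for the pair $(f*\varphi_\eps,g*\varphi_\eps)$, whose distance lies in $[W-2\eps,W]$. Put $U=\nabla\phi_0$, $\phi=\phi_0*\varphi_\eps$ and $\bar U=\nabla\phi=\Rc U$. The formula for $|\nabla\phi_0|$ and the lower density bound give $\|\bar U\|_q^q\le\|U\|_q^q\le CW^p$. Let
\[
\Gamma(y)=\sup_x\{\phi(x)-\phi(y)-|x-y|^p\}\ge0.
\]
Then $\Gamma$ is at most the mollification of the corresponding function for $\phi_0$. Kantorovich duality therefore gives
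\begin{equation}\label{eq:dual}
\langle\bar U,V\rangle-\int g\,\Gamma\ge(W-2\eps)_+^p.
\end{equation}

Put $t_1=a^{p-1}$ and $t_2=(\Lambda a)^{p-1}$. Let $U_a=U\one_{t_1<|U|\le t_2}$, and define $\bar U_a$ from $\bar U$ in the same way. In \eqref{eq:Phi} choose
\[
w=c_\delta U_a/a^{p-1},\qquad c_\delta=(1-\delta)(1+\delta)^{-p}.
\]
We estimate the three terms of the objective.

(i) By the choice of $\tau$, we have $a^pN(w)\le2\delta|U_a|^q$. Hence $\Av a^p\int N(w)\le C\delta W^p$.

(ii) Lemma~\ref{lem:window} applies with $s=q$, $F_1=|U|$ and $F_2=|\bar U|$ to
\[
\Rc(U\one_{|U|>t})-\bar U\one_{|\bar U|>t}=\bar U\one_{|\bar U|\le t}-\Rc(U\one_{|U|\le t}).
\]
Thus $\Av\|\Rc U_a-\bar U_a\|_q^q\le CW^p/\log\Lambda$. Also $\Av\|av_a\|_p^p\le CW^p$. At a point where $\bar U$ and $V$ are nonzero, $\Av(\bar U_a\cdot av_a)$ equals $\bar U\cdot V$ times a number in $[0,1]$. That number is at least $1-|\log(|V|/|\bar U|^{q-1})|/\log\Lambda$. Now use H\"older's inequality and the scalar bound $x^{p-1}y|\log(y/x)|\le C(x^p+y^p)$, with $x=|\bar U|^{q-1}$ and $y=|V|$. This gives
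\[
\Av\langle\Rc U_a,av_a\rangle\ge\langle\bar U,V\rangle-C(\log\Lambda)^{-1/q}W^p.
\]

(iii) Put $G_t^-=\Mc\Rc(U\one_{|U|\le t})$, $G_t^+=\Mc\Rc(U\one_{|U|>t})$ and $F=\Mc\bar U$. Let
\[
e_t=G_t^-\one_{F>t}+G_t^+\one_{F\le t}.
\]
Since $|G_t^+-G_t^-|\le F$, we have $e_t\le G_t^++F\one_{F>t}$ and $e_t\le G_t^-+F\one_{F\le t}$. Lemma~\ref{lem:window} gives $\int_0^\infty\|e_t\|_q^q\,dt/t\le CW^p$. Checking the three possible positions of $F$ relative to $t_1,t_2$ shows that
\[
\Mc(\Rc U_a-\bar U)\le e_{t_1}+e_{t_2}\ \text{ where }t_1<F\le t_2,\qquad
\Mc\Rc U_a\le e_{t_1}+e_{t_2}\ \text{ elsewhere}.
\]
By \eqref{eq:A} and the definition of $\Gamma$, we have $c_\delta\,aA_z\bar U\le c_\delta\Gamma+(1-\delta)|az|^p$. Young's inequality gives
\[
C_\delta|az|(e_{t_1}+e_{t_2})\le\delta|az|^p+C_\delta'(e_{t_1}+e_{t_2})^q.
\]
Combining these bounds with the second part of \eqref{eq:A},
\[
a^ph(A\Rc w)\le c_\delta\Gamma\,\one_{t_1<F\le t_2}+C_\delta(e_{t_1}+e_{t_2})^q.
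\]
Hence $\Av a^p\int g\,h(A\Rc w)\le c_\delta\int g\,\Gamma+C_\delta W^p/\log\Lambda$.

Adding (i)--(iii) and using \eqref{eq:dual},
\[
\Av a^p\Phi_a(v_a)\ge c_\delta(W-2\eps)_+^p-\big(C\delta+C_\delta(\log\Lambda)^{-1/q}\big)W^p.
\]
Finally, $(W-2\eps)_+^p\ge(1-\delta)W^p-C_\delta\eps^p$. Choose $\delta$ small and then $\Lambda$ large, and combine with \eqref{eq:up}.
\end{proof}

\section{Each window is a polynomial of bounded degree}\label{app:B}

Fix $\delta$ and $\Lambda$ as in Lemma~\ref{lem:decomp}. Constants may now depend on them, but never on $a$, $\eps$ or the densities.

A \emph{polynomial field} is a finite expression built from the components of a vector field $v$ by linear combinations, pointwise products, multiplication by $g$, and the scalar entries of the operators $\Rc$, $A_z\Rc$ and $\Rc A_z^*$. Constant terms are not allowed, so every monomial contains a component of $v$. The same expression can be evaluated for every $a$ and $\eps$.

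\begin{lemma}\label{lem:poly}
We have $\Phi_a(0)=0$ and
\begin{equation}\label{eq:lip}
|\Phi_a(v)-\Phi_a(v')|\le C\|v-v'\|_2\big(\|v\|_2+\|v'\|_2\big).
\end{equation}
For all $B_0,\theta>0$ there is one polynomial field whose integral $\Pi_a(v)$ satisfies
\[
|\Pi_a(v)-\Phi_a(v)|\le\theta\|v\|_2^2
\]
for all $a>0$, $\eps\in(0,1)$, $0\le g\le M$ and $\|v\|_\infty\le B_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bounded number of iterations.} The objective in \eqref{eq:Phi} is strongly concave in $L^2$. Its maximizer $w^*(v)$ is therefore Lipschitz in $v$, with $w^*(0)=0$, and $\nabla\Phi_a(v)=\Rc w^*(v)$. This proves \eqref{eq:lip} and the formula
\[
\Phi_a(v)=\int_0^1\langle\Rc w^*(tv),v\rangle\,dt.
\]
A Riemann sum with a fixed number of terms approximates this integral within $\theta\|v\|_2^2/2$. It thus suffices to approximate $w^*(v)$ in $L^2$ by a polynomial field, within an arbitrarily small multiple of $\|v\|_2$.

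Let $L$ be a Lipschitz constant, uniform in $a,\eps,g$, for the gradient of the convex functional $w\mapsto\int g\,h(A\Rc w)$. Let $\operatorname{prox}(x)$ be the minimizer of $N(w)+\frac L2|w-x|^2$. Starting from $w_0=0$, iterate
\begin{equation}\label{eq:iter}
w_{j+1}=\operatorname{prox}\Big(w_j+L^{-1}\Rc v-L^{-1}\Rc A^*\big[g\,\nabla h(A\Rc w_j)\big]\Big).
\end{equation}
The gradient step is nonexpansive, and $\operatorname{prox}$ is $(1+2\tau/L)^{-1}$-Lipschitz. So the iteration contracts to $w^*(v)$, and it suffices to approximate $w_j$ for each fixed $j$.

Both $\operatorname{prox}$ and $\nabla h$ are bounded and Lipschitz, vanish at $0$, and are differentiable at $0$. For $\operatorname{prox}$, note that near $0$ it is the inverse of $w\mapsto(1+2\tau/L)w+(\delta q/L)|w|^{q-2}w$. Any map $\sigma$ with these properties can be written as $\sigma(x)=H(x)x$ with $H$ bounded and continuous, by taking
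\[
H(x)=\sigma'(0)+\big(\sigma(x)-\sigma'(0)x\big)x^\top/|x|^2.
\]

\emph{Step 2: replacing the nonlinearities.} Put $m=\|v\|_2^2$. Call a field $w=w(v,g,a,\eps)$ \emph{approximable} if, for every $s\ge2$ and $\theta'>0$, some polynomial field $\tilde w$ satisfies $\|w-\tilde w\|_s\le\theta'm^{1/s}$ uniformly in $v,g,a,\eps$. Every polynomial field obeys $\|\tilde w\|_s\le C(s)m^{1/s}$ for all $s\ge2$. This holds for $v$, and it is preserved by products because $\|ww'\|_s\le\|w\|_{2s}\|w'\|_{2s}$. The same inequality shows that approximable fields are closed under all the operations that define polynomial fields.

Suppose that $x$ is an approximable field and that
\begin{equation}\label{eq:tail}
\|x\|_s\le Cs\,m^{1/s}\quad\text{for all }s\ge2.
\end{equation}
We claim that $\sigma(x)$ is approximable. Fix $s$. Expanding the exponential in its power series and using \eqref{eq:tail} gives $\int|x|^se^{cs|x|}\le C(s)m$ for a small enough $c=c(s)>0$.

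On a Euclidean space, polynomials are dense in the continuous functions of growth $o(e^{c|x|})$, for the norm $\sup e^{-c|x|}|\cdot|$. Indeed, a continuous linear functional that annihilates the polynomials is a signed measure with an exponential moment. Its Fourier transform is analytic near the real space and has zero Taylor series, so the measure vanishes. Choose a polynomial matrix $\tilde H$ with $|H-\tilde H|\le\theta'e^{c|x|}$. Then
\[
\|\sigma(x)-\tilde H(x)x\|_s\le C(s)\,\theta'm^{1/s},
\]
and $\tilde H(x)x$ is approximable. This proves the claim.

The fields $v$, $w_j$ and $g\nabla h(A\Rc w_j)$ are uniformly bounded and have $L^2$ norm at most $C\sqrt m$. Their $L^s$ norms are thus at most $Cm^{1/s}$, with $C$ independent of $s\ge2$. The operators $\Rc$, $A\Rc$ and $\Rc A^*$ have norm at most $Cs$ on $L^s$. Hence the arguments of $\nabla h$ and $\operatorname{prox}$ in \eqref{eq:iter} satisfy \eqref{eq:tail}. By induction, every $w_j$ is approximable.
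\end{proof}

\section{Proof of Theorem \ref{thm:local}}

We may assume that $n$ is large, since otherwise $S=0$ works. Write $\chi(x)=\int\tilde\chi(\omega)e^{i\omega\cdot x}d\omega$. The function $\tilde\chi$ is Schwartz, and all its moments vanish because $\chi=0$ near the origin. Apply Lemma~\ref{lem:poly} with $B_0=\|\tilde\chi\|_1$ and a small $\theta$, to be fixed below in terms of $\eta,d,p,M$. Set
\[
\eps=B\big(n\kappa^{d-1}\big)^{-1/d},
\]
where $B\ge1$ is a large constant that is chosen last.

All operators in a polynomial field are convolutions with measures of mass $O(\log n)$. So $\Pi_a(v)$ is a finite sum of terms
\begin{equation}\label{eq:monomial}
\iint\prod_{i}F_i(x+y_i)\,dx\,\mathfrak m_a(dy).
\end{equation}
Here each $F_i$ is $g$ or a component of $v$, at least one is a component of $v$, and the signed measure $\mathfrak m_a$ has total variation at most $C(\log n)^C$. The number of factors is at most a constant $D$ that does not depend on $B$.

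\paragraph{Estimating one factor.}
Suppose for now that there are $D$ independent groups of data. Each group contains independent Poisson$(n_0)$ numbers of observations $X$ from $\mu$ and $Y$ from $\nu$, with $n_0=n/(8D)$. From one group form
\[
\hat g(x)=\frac1{n_0}\sum_Y\varphi_\eps(x-Y),\qquad
\hat E_\omega(x)=\prod_X\Big(1+\frac{i\omega\cdot\psi(x-X)}{n_0}\Big)\prod_Y\Big(1-\frac{i\omega\cdot\psi(x-Y)}{n_0}\Big).
\]
Then $\Eb\hat g=g$ and $\|\hat g(x)\|_{(r)}\le C(1+(n\eps^d)^{-1/2})\le C\kappa^d$. The product formula for Poisson processes and \eqref{eq:psi} give $\Eb\hat E_\omega(x)=e^{i\omega\cdot V(x)}$.

For complex $y$ we have $|1+y|^r\le1+r\operatorname{Re}y+C\min\{|y|^2,|y|^r\}$. Since $r<d/(d-1)<2$, scaling gives
\[
\int_{\Rb^d}\min\big\{(t|x|^{1-d})^2,(t|x|^{1-d})^r\big\}\,dx=Ct^{d/(d-1)}.
\]
Applying the product formula to $|\hat E_\omega|^r$ therefore yields, for all $\omega\in\mathbb C^d$,
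\begin{equation}\label{eq:E}
\|\hat E_\omega(x)\|_{(r)}\le\exp\Big(|\operatorname{Im}\omega|\,|V(x)|+C_1\big(|\omega|n^{-1/d}\big)^{d/(d-1)}\Big),
\end{equation}
with $C_1$ independent of $B$. For real $|\omega|\le1/\eps$, this is at most $e^{C_1\kappa/B}$.

For $a\ge\eps$, define the real vector field
\[
\hat v_a(x)=\int_{|\omega|\le a/\eps}\tilde\chi(\omega)\hat E_{\omega/a}(x)\,d\omega,\qquad\bar v_a=\Eb\hat v_a.
\]
Fix an integer $j>p$. Then $\|\bar v_a\|_\infty\le B_0$ and $\|\bar v_a-v_a\|_\infty\le C(\eps/a)^j$. With $\varsigma(x)=|V(x)|+Bn^{-1/d}\ge\eps$, we also have
\begin{equation}\label{eq:vmom}
\|\hat v_a(x)\|_{(r)}\le Ce^{C_1\kappa/B}\min\{1,\varsigma(x)/a\}^j.
\end{equation}
For $a\le\varsigma$ this follows from \eqref{eq:E}. Suppose that $a>\varsigma$. The bound \eqref{eq:E} is $O(1)$ for complex $|\omega|\le1/\varsigma$. By Cauchy's formula, the part of $\hat E_\omega$ that is homogeneous of degree $l$ in $\omega$ has norm at most $C(|\omega|\varsigma)^l$. Let $\mathcal T_\omega$ be the sum of the parts with $l<j$. Treating $|\omega|\varsigma\le1/2$ and $|\omega|\varsigma>1/2$ separately gives
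\[
\|\hat E_\omega-\mathcal T_\omega\|_{(r)}\le Ce^{C_1\kappa/B}(|\omega|\varsigma)^j\quad\text{for real }|\omega|\le1/\eps.
\]
The integral of $\tilde\chi(\omega)\mathcal T_{\omega/a}$ over $\Rb^d$ is zero, so its integral over $|\omega|\le a/\eps$ has norm $O((\eps/a)^j)$. This proves \eqref{eq:vmom}.

\paragraph{The statistic.}
In each term \eqref{eq:monomial}, replace the $i$th factor by $\hat g$ or the corresponding component of $\hat v_a$, computed from the $i$th group. Call the sum $\hat\Pi_a$. By independence, $\Eb\hat\Pi_a=\Pi_a(\bar v_a)$. Put
\[
S_0=\frac1{\log\Lambda}\int_\eps^{2C_0}a^p\,\hat\Pi_a\,\frac{da}a.
\]
Lemma~\ref{lem:poly} and Young's inequality give
\[
|\Pi_a(\bar v_a)-\Phi_a(v_a)|\le3\theta\|v_a\|_2^2+C(\theta)(\eps/a)^{2j}.
\]
We have $\Av a^p\|v_a\|_2^2\le C\|V\|_p^p\le CW^p$, with $C$ independent of $\theta$. Choose $\theta$ so that the first term contributes at most $\eta W^p$. The second contributes $O(\eps^p)$. In $\Av a^p\Phi_a(v_a)$, the range $a<\eps$ contributes $O(\eps^p)$ by \eqref{eq:lip}, and $v_a=0$ for $a\ge2C_0$. Lemma~\ref{lem:decomp} now gives
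\[
|\Eb S_0-W^p|\le2\eta W^p+C\eps^p.
\]

Next apply Minkowski's inequality and independence to \eqref{eq:monomial}. Use \eqref{eq:vmom} in full for one factor, and drop its minimum for the other components of $\hat v_a$. Since $\int_0^\infty a^{p-1}\min\{1,\varsigma/a\}^jda=C\varsigma^p$,
\[
\|S_0\|_{(r)}\le C(\log n)^C\kappa^{dD}e^{DC_1\kappa/B}\big(W^p+n^{-p/d}\big).
\]
Choose $B$ so large that $\kappa^{dD}e^{DC_1\kappa/B}\le Ce^{\kappa/(10d+10)}$.

Finally, draw the Poisson counts first. Set $S=S_0$ if they require at most $n$ observations from each measure, and $S=0$ otherwise. The second event has probability at most $2e^{-n/4}$. By H\"older's inequality with $1-1/r=1/(d+1)$, and because $\kappa\le n$, the difference $|\Eb S-\Eb S_0|$ is exponentially small in $n$. It is therefore $O(\eps^p)$, as $\eps\ge1/n$. Using $|W-W_p(\mu,\nu)|\le2\eps$ and rescaling $\eta$ proves \eqref{eq:bias} and \eqref{eq:moment}. \qed

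\section{Proof of Theorem \ref{thm:lower}}

Notation in this appendix is local. Compare a population with $P^k=Q^k$ for all clients with one in which a fraction $1/(10K)$ of the clients hold a fixed pair at positive distance. This proves \eqref{eq:lower} with $K^{-1/p}$ in place of $\rho_{K,n}$. That term dominates when $K\le n^{1/d}$. It remains to obtain the second term of \eqref{eq:rate} when $K>n^{1/d}$.

\paragraph{A layered medium.}
Choose $b>0$ with $1\pm2b\in[1/M,M]$. Let $f_0$ be $1$-periodic, equal to $1+b$ on $(-1/4,1/4)$ and to $1-b$ on $(1/4,3/4)$. Put $G(x)=\int_0^xf_0$ and
\[
\Psi(t)=\int_0^1|G^{-1}(y+t)-G^{-1}(y)|^p\,dy.
\]
This is the cost of pushing a mass $t$ through one period. It is even and continuous, and $\Psi(t)\asymp|t|^p$. The slopes of $G^{-1}$ are $\alpha_\pm=1/(1\pm b)$. For small $|t|$, direct integration gives $\Psi(t)=c_1|t|^p-c_2|t|^{p+1}$, where $c_1>0$ and
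\[
c_2=\alpha_+^p+\alpha_-^p-2\int_0^1\big(u\alpha_++(1-u)\alpha_-\big)^pdu>0
\]
by strict convexity. The numbers $p$ and $p+1$ cannot both be even integers, so $\Psi$ is not $C^\infty$. Its distributional Fourier transform is therefore not supported in $[-1,1]$.

It follows that there is a real Schwartz function $\zeta$ whose Fourier transform vanishes on $[-1,1]$ and for which $\int\Psi\zeta>0$. Since $\int\zeta=0$, we may normalize its positive and negative parts $\zeta_\pm$ to be probability densities. Let $\Theta_\pm$ have these densities. For every integer $m\ge1$, the variables
\begin{equation}\label{eq:prior}
\Theta_{\pm,m}=m\sin(\Theta_\pm/m)
\end{equation}
have equal moments up to order $m$, because those powers involve only frequencies in $[-1,1]$. They satisfy $|\Theta_{\pm,m}|\le\min\{m,|\Theta_\pm|\}$. By dominated convergence, $\Eb\Psi(\Theta_{+,m})-\Eb\Psi(\Theta_{-,m})\ge c>0$ for all $m\ge m_0$, where $m_0\ge5$ is a constant.

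\paragraph{The clients.}
Let $\gamma$ be a small constant with $1/\gamma$ an integer. Put
\[
m=\max\big\{m_0,\min\{n,\lceil2\log(nK)\rceil\}\big\},\qquad
\ell=\frac{\gamma^2}{\lceil(e^2n/m)^{1/d}\rceil},\qquad
s=\frac{\ell}{\lceil m/(b\gamma)\rceil}.
\]
Partition the cube into blocks of length $\ell$ in the first coordinate and width $\ell/\gamma^2$ in the others. Their volume $\upsilon$ satisfies $n\upsilon\le m/e^2$. Also $s\asymp(nm^{d-1})^{-1/d}$.

Every client has $P^k$ with density $f(x)=f_0(x_1/s)$. Fix a $(1/\gamma)$-Lipschitz function $\theta:[0,1]\to[-1,1]$ with $\theta(0)=0$, $\theta(1-t)=-\theta(t)$, and $\theta=1$ on $[\gamma,1/2-\gamma]$. A client of population $\pm$ draws an independent $J$, distributed as $s\Theta_{\pm,m}$, for each block. On that block, $Q^k$ has density
\[
g(x)=f(x)-\frac J\ell\,\theta'(x_1/\ell),
\]
with $x_1$ measured from the start of the block. Since $|J|\le sm\le b\gamma\ell$, Assumption~\ref{as} holds. Every block has mass $\upsilon$ under both densities.

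\paragraph{The transport cost.}
Let $J(x)$ be the value of $J$ in the block containing $x$. We claim that
\begin{equation}\label{eq:cost}
W_p^p(f,g)=\int s^p\Psi(J(x)/s)\,dx+O(\gamma)\int|J(x)|^p\,dx,
\end{equation}
with an implied constant depending only on $d,p,M$.

On a line parallel to the first axis, let $F$ be the distribution function of $f$. The monotone map $T$ from $f$ to $g$ preserves each block and commutes with reflection in its midpoint. In block coordinates it satisfies $F(Tx)-J\theta(Tx/\ell)=F(x)$, so $|Tx-x|\le M|J|\le C\gamma\ell$. Outside a fraction $O(\gamma)$ of the periods in the block, $F(Tx)=F(x)\pm J$. The cost per unit length is thus $s^p\Psi(J/s)+O(\gamma|J|^p)$. Transporting along these lines proves the upper bound in \eqref{eq:cost}.

For the lower bound, take potentials on each line with $\phi(x_1)-\psi(y_1)\le|x_1-y_1|^p$, with equality on the graph of $T$. The derivative $\phi'(x_1)=p|x_1-Tx_1|^{p-2}(x_1-Tx_1)$ is odd about each block midpoint. So we can normalize $\phi$ to vanish at all block ends, and then $|\phi|,|\psi|\le C\ell|J|^{p-1}$ on each block. These potentials are the same for all lines in one column of blocks.

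Let $\beta(x)$ be the minimum of $1$ and $\gamma/\ell$ times the distance from $x$ to the side walls of its column. If $x,y$ lie in the same column, then $|\beta(x)-\beta(y)|\le\gamma|x-y|/\ell$. Otherwise both $\beta(x)$ and $\beta(y)$ are at most $\gamma|x-y|/\ell$. In either case,
\begin{align*}
\beta(x)\phi(x)-\beta(y)\psi(y)&\le|x-y|^p+C\gamma\big(|J(x)|^{p-1}+|J(y)|^{p-1}\big)|x-y|\\
&\le(1+C\gamma)|x-y|^p+C\gamma\big(|J(x)|^p+|J(y)|^p\big).
\end{align*}
Integrate against an optimal plan. Since $\beta=1$ outside a fraction $O(\gamma)$ of the lines in each column, the left side gives $1-O(\gamma)$ times the cost of transport along lines. This proves \eqref{eq:cost}.

Averaging over clients gives $\Wc_\pm^p=s^p\big(\Eb\Psi(\Theta_{\pm,m})+O(\gamma)\big)$. Fixing $\gamma$ small enough, we obtain $\Wc_-+cs\le\Wc_+\le Cs$.

\paragraph{Indistinguishability.}
The sample from $P^k$ has the same law in both populations. So does the assignment to blocks of the observations from $Q^k$. Given this assignment, the blocks are independent. The joint density of $l$ observations in one block is a polynomial of degree at most $l$ in $J$. By \eqref{eq:prior}, its average is the same in both populations when $l\le m$.

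If $m\ge n$, the data laws are therefore identical for every number of clients, and $s\asymp1/n$. Making this choice of $m$ proves the last statement of the theorem. Otherwise $m\ge2\log(nK)$, and the total variation is at most the probability that some block of some client receives more than $m$ observations. This is at most
\[
K\upsilon^{-1}\binom n{m+1}\upsilon^{m+1}\le Kn\Big(\frac{en\upsilon}m\Big)^m\le Kne^{-m}\le e^{-m/2}\le\frac1{10}.
\]
When $K>n^{1/d}$ we have $m\asymp\kappa$, which completes the proof. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $n$ is large, since otherwise $\rho_{K,n}$ is bounded below. Write $\rho=\rho_{K,n}$, $W_k=W_p(P^k,Q^k)$ and $\bar Y=K^{-1}\sum_kY_k$. We first show that
\begin{equation}\label{eq:power}
\Eb|\bar Y-\Wc^p|\le C'\eta\Wc^p+C\rho^p,
\end{equation}
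where $C'$ depends only on $p$. By \eqref{eq:pilot}, $|\widetilde W_k-W_k|\le b_n$ except with conditional probability $Cn^{-2p}$. We also use the following fact. An average of $K$ independent copies of a variable in $[0,C]$ with mean $y$ has expected deviation at most $\sqrt{Cy/K}\le\eta y+C/(\eta K)$.

If $K\le n^{1/(2d)}$, then $b_n^p\le C/K$. Off the exceptional event, $|\widetilde W_k^p-W_k^p|\le\eta W_k^p+Cb_n^p$. So \eqref{eq:power} follows.

Now let $K>n^{1/(2d)}$. Off the exceptional event, $\widetilde W_k>b_n/\eta$ implies $|\widetilde W_k^p-W_k^p|\le C'\eta W_k^p$. If instead $\widetilde W_k\le b_n/\eta$, then \eqref{eq:bias} applies to the independent second halves. Hence
\[
|\Eb Y_k-\Wc^p|\le C'\eta\Wc^p+C\rho^p.
\]
Split $Y_k=Y_k'+Y_k''$, where $Y_k'=\widetilde W_k^p\one_{\widetilde W_k>b_n/\eta}$. The variable $Y_k'$ is bounded and nonnegative, with mean at most $C'\Wc^p+C\rho^p$. The fact above controls its average.

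If $W_k>2b_n/\eta$, then $Y_k''=0$ except with probability $Cn^{-2p}$. In both cases, \eqref{eq:moment} and $\log n\le2d\log K$ give
\[
\|Y_k''\|_{(r)}\le C(1+\log K)^CK^{1/(10d+10)}n^{-p/d}.
\]
The von Bahr--Esseen inequality \cite{vBE} states that independent centered variables satisfy $\Eb|\sum_k\xi_k|^r\le2\sum_k\Eb|\xi_k|^r$ for $1\le r\le2$. The average of the $Y_k''$ thus has expected deviation at most
\[
CK^{-1/(d+1)}\|Y_1''\|_{(r)}\le Cn^{-p/d}(1+\log K)^{-p}\le C\rho^p.
\]
This proves \eqref{eq:power}. To pass to the distance, use $|\widehat\Wc-\Wc|\le|\bar Y-\Wc^p|/\Wc^{p-1}$ when $\Wc\ge\rho$. When $\Wc<\rho$, use $|\widehat\Wc-\Wc|\le|\bar Y-\Wc^p|^{1/p}$ and Jensen's inequality. Rescaling $\eta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For sufficiency in (a), apply Theorem~\ref{thm:main} with $\eta\to0$ so slowly that $C(\eta)\rho_{K,n}/t\to0$. For the positive part of (b), apply it with $\alpha\eta/8$ in place of $\eta$, reject when $\widehat\Wc>(1+\eta/2)t$, and use Markov's inequality.

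For the converses, mix both populations of Theorem~\ref{thm:lower}, in the same proportion, with clients holding a known pair of distributions. This cannot increase the total variation, because the new data can be simulated from the old.

In (a), suppose that $t\le B\rho_{K,n}$ along a subsequence. Give half of the clients a known pair at distance $2t$, which exists for small $t$. Both ITDs are then at least $t$, and their ratio is at least $1+c(B)$. So no estimator has vanishing relative error under both populations.

In (b), \eqref{eq:lower} gives $\Wc_+\ge(1+\eta)\Wc_-$ and $\Wc_+\ge(1+\eta)t$ when $c$ is small. Mix in clients with $P^k=Q^k$ until the larger ITD equals $(1+\eta)t$. The smaller is then at most $t$, and the two data laws are within total variation $1/10$.
\end{proof}

\end{document}
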